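# How far from a maximum is a max-product fixed point? A cubic law in the girth

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a network with loops, a fixed point of max-product belief propagation can be a saddle of the posterior. We ask how many flat or uphill directions it can have. Optimality on trees and single loops leaves a constant fraction of the directions undecided, however long the loops are.

We show that if no loop is shorter than $g$ and the correlations of the pairwise beliefs stay away from $\pm1$, the fraction is $O(\log^3 g/g^3)$. The bound is independent of the degrees and requires no homogeneity of the potentials. Up to the logarithm, it is the bound that the moment method gives for regular graphs with identical potentials. We also prove a sharp lower bound on how widely each principal uphill direction must be spread. The cubic law applies as well to saddles of the Bethe free energy of binary networks.

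---

Weiss and Freeman [12] analyzed loopy belief propagation by comparing a network with its unwrapped tree. The first-derivative equations of the tree are copies of those of the network. Hence Gaussian means are exact, and a max-product assignment is a stationary point of the posterior.

Claim 6 of their preprint treats second derivatives in the same way and concludes that the assignment is a local maximum. That step fails: a perturbation of the network, once copied to the tree, also moves the leaves. It is by now well understood that definiteness of the trees and definiteness of the model are different conditions [4]. What seems not to have been asked is how much of the conclusion survives.

Earlier work gives partial information:

- A max-product assignment is optimal against changes on any set of nodes that induces disjoint trees and single loops [13]. So the number of uphill directions is at most the number of nodes that must be deleted to leave such a set. Watanabe [10] recently bounded the Morse index of the Gaussian Bethe function by the same number. For a 3-regular graph on $n$ nodes this number is at least $n/4$, whatever the girth.
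- For a regular graph with identical potentials, the question concerns adjacency eigenvalues beyond the spectrum of the tree. The Chebyshev–Markov–Stieltjes inequality, as used in [3, 7], gives $O(n/g^3)$ when evaluated at the spectral edge. This relies on the explicit spectral measure of the regular tree.
- For irregular graphs there are bounds on spectral concentration near the edge [2], but they depend on the maximum degree and on the range of the weights.

In this paper we prove the cubic law, up to a logarithmic factor, for arbitrary topology and arbitrary smooth potentials on scalar nodes. Besides the girth, the only parameter is the largest edge correlation, which can be read off the beliefs.

## 1 Second derivatives at a fixed point

Consider a pairwise Markov random field on a finite simple graph with $n$ nodes and no cycle shorter than $g\ge3$. Each $x_i$ ranges over a compact interval. Potentials and messages are positive and continuous.

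At a max-product fixed point, normalize the node beliefs $b_i$ and pairwise beliefs $b_{ij}$ to have maximum one. The fixed-point equations can then be written [9] as

$$\max_{x_i}b_{ij}(x_i,x_j)=b_j(x_j),\qquad P(x\mid y)\propto\prod_i b_i\prod_{ij}\frac{b_{ij}}{b_ib_j}.\tag{1}$$

We call the fixed point *regular* if:

- each $b_i$ has a unique maximizer $x_i^*$, in the interior of its interval;
- the potentials and messages are twice continuously differentiable near $x^*$;
- all $\log b_i$ and $\log b_{ij}$ have nonsingular Hessians there.

### 1.1 The Hessian

Shift and scale the variables so that $x^*=0$ and $-\log b_i=x_i^2/2+o(x_i^2)$. Since $b_{ij}\le b_i$, the maximizing $x_i$ in Eq. 1 tends to zero with $x_j$. Both Schur complements of the Hessian of $-\log b_{ij}$ therefore equal one. This Hessian is thus the inverse of a correlation matrix, with off-diagonal entry $r_{ij}\in(-1,1)$.

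By Eq. 1, the Hessian $H=H(r)$ of $-\log P$ at $x^*$ is given by

$$f^THf=\sum_i f_i^2+\sum_{ij}\frac{r_{ij}^2(f_i^2+f_j^2)-2r_{ij}f_if_j}{1-r_{ij}^2},\tag{2}$$

where the second sum is over edges. Matrices of this form are known as weighted Bethe Hessians [6, 11]. We write

$$K=\#\{\text{eigenvalues of }H\text{ that are}\le0\},\qquad \rho=\max_{ij}|r_{ij}|,\qquad \theta=\frac{1-\rho^2}{1+\rho^2}.$$

Eigenvalues are counted with multiplicity, so $K$ is the number of flat or uphill directions.

### 1.2 The unwrapped tree

Let $\tilde H$ be the bounded operator obtained by copying the entries of $H$ onto the infinite unwrapped tree. Choose any root $o$, let $x'$ denote the parent of $x$, and regroup Eq. 2. For square-summable $f$ this gives

$$f^T\tilde Hf=f_o^2+\sum_{x\ne o}\frac{(f_x-r_{xx'}f_{x'})^2}{1-r_{xx'}^2}.\tag{3}$$

So the tree has no uphill direction.

## 2 Flat and uphill directions

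We prove three claims.

**Claim 1:** Every choice of $r_{ij}\in(-1,1)$ occurs at a regular fixed point. For every $g$ there are saddles with $1/(2g+2)\le\theta\le 1/g$ and $K\ge 2n/(3g+3)$.

**Claim 2:** Let $g'$ be the largest odd integer not exceeding $g$. If $Hf=\lambda f$ with $\lambda\le0$, then

$$\sum_i f_i^2\ge g'\max_i f_i^2.\tag{4}$$

For odd $g$ the constant cannot be improved. Each eigenvalue $\lambda\le0$ has multiplicity at most $n/g'$.

**Claim 3:** There is an absolute constant $c_0$ such that every regular fixed point satisfies

$$K\le c_0\,n\,\frac{\log^3(2+\theta g)}{\theta^2g^3}.\tag{5}$$

More precisely, if $g\ge5$ and $\ell=\lfloor(g-1)/4\rfloor$, then for every $a>0$,

$$\frac Kn\le\frac{20a^3}{\theta^2}+\Big(40a+\frac{50}{\ell}\Big)(1+a)^{-\ell}.\tag{6}$$

Claim 3 is the main result. By claim 1, it is sharp up to the constant when $\theta$ is of order $1/g$.

The idea of its proof is to attach an extra Gaussian observation to each node. The observations are just strong enough to make squared correlations on the tree decay at rate $a$. When $ag$ is large, the modified network hardly notices its loops. The price is the number of directions in which the observations matter. Positivity of the tree forces this price to be of order $a^3n/\theta^2$.

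### 2.1 Proof of claim 1

Let each $x_i$ range over $[-1,1]$. Take node potentials $e^{-x_i^2/2}$ and edge potentials $e^{-Q_{ij}/2}$, where $Q_{ij}(x_i,x_j)$ is the edge term in Eq. 2. We have

$$Q_{ij}+x_i^2=\frac{(x_i-r_{ij}x_j)^2}{1-r_{ij}^2},\tag{7}$$

and the minimum of this over $x_i$ is zero. Hence the constant messages are a regular fixed point with the prescribed correlations.

Now join two nodes by three paths of $h=\lceil g/2\rceil$ edges each, so that $n=3h-1$. Give every edge the correlation $r$ defined by $(1-r)/(1+r)=1/(4h)$. Then $1/(4h)\le\theta\le1/(2h)$, and

$$\mathbf 1^TH\mathbf 1=3h-1-3h\,\frac{2r}{1+r}=-\frac14 .$$

The diagonal of $H$ is positive, so this is a saddle. Disjoint copies give arbitrarily large examples. □

### 2.2 Proof of claim 2

Put

$$s_{ji}=\frac{r_{ij}f_i(f_j-r_{ij}f_i)}{1-r_{ij}^2}.$$

Since $f_i(Hf)_i\le0$, we have $f_i^2\le\sum_{j\in N(i)}s_{ji}$. Also $s_{ij}+s_{ji}=-Q_{ij}(f_i,f_j)\le f_j^2$ by Eq. 7. Together these give

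$$s_{ji}\le\sum_{k\in N(j)\setminus i}s_{kj}.\tag{8}$$

Furthermore,

$$f_j^2\le f_i^2\quad\Longrightarrow\quad s_{ji}\le f_j^2/2,\tag{9}$$

because $(1-r_{ij}^2)(f_j^2-2s_{ji})=(f_j-r_{ij}f_i)^2+r_{ij}^2(f_i^2-f_j^2)$.

Let $o$ maximize $f_o^2$. Unwrap the network around $o$ to a depth $t$ with $1\le t\le(g'-1)/2$. No node is replicated. Define $c_j=f_j^2$ at depth $t$. At smaller positive depths, define

$$c_j=\min\Big(f_j^2,\sum_{k\text{ child of }j}c_k\Big).$$

We show, working up from the leaves, that if $j$ has parent $i$ and $c_j\le f_i^2$, then $s_{ji}\le c_j/2$. When $c_j=f_j^2$, this is Eq. 9. Otherwise $c_j=\sum_kc_k<f_j^2$. The induction hypothesis then applies to every child $k$, and Eq. 8 completes the step.

Every child of $o$ has $c_j\le f_o^2$. Therefore

$$f_o^2\le\frac12\sum_{j\in N(o)}c_j\le\frac12\sum_{\text{depth}(j)=t}f_j^2 .$$

Summing over $t$ gives Eq. 4.

Let $\Pi$ be the orthogonal projection on the eigenspace of $\lambda$. Applying Eq. 4 to its $i$th column gives $\Pi_{ii}\ge g'\Pi_{ii}^2$. Hence $\operatorname{tr}\Pi\le n/g'$.

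For sharpness, take a cycle of length $g$ with correlations $1-\epsilon$. Join two of its nodes by a new path of $g$ edges with correlations $\delta>0$. Setting $f=1$ on the cycle and minimizing over the path gives

$$f^THf=\frac{g\epsilon}{2-\epsilon}-\frac{2\delta^g}{1+\delta^g},$$

which is negative for small $\epsilon$. As $\epsilon\to0$, the lowest unit eigenvector becomes constant on the cycle. As $\delta\to0$ afterwards, it vanishes off the cycle. The ratio $\sum f_i^2/\max f_i^2$ thus tends to $g$. □

## 3 Proof of claim 3

Delete edges with $r_{ij}=0$. The bounds add over components, so we may assume that the graph is connected and has an edge.

### 3.1 Adding observations

Let $D$ be a positive diagonal matrix, representing the precisions of the extra observations. By Eq. 3, $\tilde H+\tilde D$ has a bounded inverse $\tilde C$. We first record the standard Gaussian identities for this tree.

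Remove the edge $ij$ from the tree and keep the branch containing $i$. Restrict $\tilde H+\tilde D$ to this branch, and let $\gamma_{ij}$ be the $(i,i)$ entry of the inverse. By Schur complements, the $\{i,j\}$ block of $\tilde C$ is

$$\begin{pmatrix}1/\gamma_{ij}&H_{ij}\\H_{ij}&1/\gamma_{ji}\end{pmatrix}^{-1}.$$

Its correlation $\hat r_{ij}$ satisfies $\hat r_{ij}^2=H_{ij}^2\gamma_{ij}\gamma_{ji}$. Eq. 3, rooted at $j$, gives $\tilde C_{jj}\le1$ and $\gamma_{ij}\le1-r_{ij}^2$. Since $H_{ij}=-r_{ij}/(1-r_{ij}^2)$, we obtain $0<|\hat r_{ij}|\le\rho$.

For $x$ outside the branch, $\tilde C_{xi}=-H_{ij}\gamma_{ij}\tilde C_{xj}$. So the correlation $\hat r(x,x')$ of any two tree nodes is the product of the $\hat r$'s along the path between them.

Rescale the variables so that $\tilde C$ has unit diagonal. The edge blocks above and the diagonal of $(\tilde H+\tilde D)\tilde C=I$ show that $H+D$ becomes $\hat H=H(\hat r)$. Thus

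$$H\text{ is congruent to }\hat H-\Lambda,\tag{10}$$

where $\Lambda$ is diagonal with entries $\Lambda_i=D_i\tilde C_{ii}$, computed before rescaling.

Root the tree at a replica of $i$ and define

$$\phi_i=\sum_x\Lambda_x\,\hat r(i,x)^2 .$$

Let $\beta_{ji}$ be the part of this sum that comes from the branch through $j$, and let $\alpha_{ij}=\phi_i-\beta_{ji}$. These numbers are positive, and

$$\phi_i=\Lambda_i+\sum_{j\in N(i)}\beta_{ji},\qquad \beta_{ij}=\hat r_{ij}^2\,\alpha_{ij}.\tag{11}$$

We have $\phi_i\le1$, because $\tilde C\tilde D\tilde C\preceq\tilde C$. Finally, put

$$\mu_i=\sum_{j\in N(i)}\beta_{ji}\alpha_{ij}\le\phi_i(\phi_i-\Lambda_i),\qquad \tau=\sum_i\Lambda_i\phi_i .\tag{12}$$

The quantity $\tau$ will measure the price of the observations.

**Tripod lemma:** For every $D$, $\ \theta\sum_i\mu_i^{3/2}\le\tau$.

*Proof:* The operator $S=\tilde D^{1/2}\tilde C\tilde D^{1/2}$ has entries $\sqrt{\Lambda_x\Lambda_{x'}}\,\hat r(x,x')$. Since $\tilde H\succeq0$, it satisfies $0\preceq S\preceq I$. Summing over one replica of each node,

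$$\sum_i(S^3)_{ii}\le\sum_i(S^2)_{ii}=\tau .$$

The left side is a sum over ordered triples of tree nodes, taken up to deck transformations. The paths joining a triple $x_1,x_2,x_3$ meet at one median node $v$, and the triple contributes $\prod_{k=1}^3\Lambda_{x_k}\hat r(v,x_k)^2$. The terms are nonnegative and the deck group acts freely, so we may group the triples by their median.

A node is the median exactly when no two members of the triple lie in the same branch at that node. The contribution of node $i$ is therefore

$$\phi_i^3-\sum_{j\in N(i)}(\beta_{ji}^3+3\beta_{ji}^2\alpha_{ij})=\Lambda_i\phi_i^2+\sum_{j\in N(i)}\beta_{ji}\alpha_{ij}(\alpha_{ij}-\beta_{ji}).$$

By Eq. 11, $\omega_{ij}=\beta_{ji}\alpha_{ij}=\hat r_{ij}^2\alpha_{ij}\alpha_{ji}$ is symmetric in $i$ and $j$. Dropping $\Lambda_i\phi_i^2$ and pairing the two ends of each edge gives

$$\tau\ge\sum_{ij}\omega_{ij}(1-\hat r_{ij}^2)(\alpha_{ij}+\alpha_{ji}).$$

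The same pairing gives

$$\sum_i\mu_i\phi_i=\sum_{ij}\omega_{ij}(1+\hat r_{ij}^2)(\alpha_{ij}+\alpha_{ji}).$$

Hence $\tau\ge\theta\sum_i\mu_i\phi_i$. By Eq. 12, $\phi_i\ge\mu_i^{1/2}$. □

**Observation lemma:** For all $a>0$ and $0<\epsilon<1$, there is a $D$ such that

$$\Lambda_i\phi_i=a\mu_i+\epsilon\quad\text{for every }i.\tag{13}$$

For any such choices, $\limsup_{\epsilon\to0}\tau\le na^3/\theta^2$.

*Proof:* The functions $F_i(D)=\Lambda_i\phi_i-a\mu_i-\epsilon$ are continuous. If $D_i<\epsilon$, then $\Lambda_i\phi_i\le D_i$, so $F_i<0$.

In the other direction, $\Lambda_i\ge D_i/(H_{ii}+D_i)$, and Eq. 12 gives $F_i\ge\Lambda_i^2-a(1-\Lambda_i)-\epsilon$. So $F_i>0$ when $D_i$ is large, uniformly in the other entries of $D$. Each $F_i$ thus has opposite signs on the two $i$th faces of a box. The Poincaré–Miranda theorem gives a common zero.

Let $\bar\mu$ be the average of the $\mu_i$. By convexity and the tripod lemma,

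$$\theta\bar\mu^{3/2}\le\tau/n=a\bar\mu+\epsilon.$$

Hence $\limsup\bar\mu\le a^2/\theta^2$, which gives the bound on $\tau$. □

From now on $D$ satisfies Eq. 13. We write $\kappa=1/(1+a)$.

### 3.2 The mean updates of the modified network

For any vector $f$, define the messages $m_{ji}=\hat r_{ij}(f_j-\hat r_{ij}f_i)/(1-\hat r_{ij}^2)$. Direct substitution gives

$$f_i=(\hat Hf)_i+\sum_{j\in N(i)}m_{ji},\qquad m_{ji}=\hat r_{ij}\Big((\hat Hf)_j+\sum_{k\in N(j)\setminus i}m_{kj}\Big).\tag{14}$$

These are the Gaussian mean updates. We put them in a symmetric form, in the spirit of the symmetrized stability operator of [1]. For each ordered pair of neighbors let

$$z_{ij}=\sqrt{\beta_{ji}/\alpha_{ij}},\qquad \xi_{ij}=m_{ji}/\sqrt{z_{ij}}.$$

We say that the pair $(i,j)$ *belongs to* node $i$. By Eq. 11, $z_{ij}z_{ji}=\hat r_{ij}^2$. Define three matrices:

- $J$ exchanges $(i,j)$ with $(j,i)$ and multiplies by the sign of $\hat r_{ij}$.
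- $M$ has one diagonal block for each node $i$. Its entry between $(i,j)$ and $(i,k)$ is $\sqrt{z_{ij}z_{ik}}$ if $j\ne k$, and zero if $j=k$.
- $U$ has one row for each node $i$, with entry $\sqrt{\Lambda_iz_{ij}}$ at $(i,j)$ and zeros elsewhere.

With $B=JM$, $h=\Lambda^{1/2}f$ and $d=\Lambda^{-1/2}\hat Hf$, Eq. 14 becomes

$$h=\Lambda d+U\xi,\qquad \xi=B\xi+JU^Td.\tag{15}$$

Let $W$ be the entrywise square of $M$.

**Decay lemma:** $\|W\|\le\kappa$.

*Proof:* Fix a node and drop its index. Since $\kappa\alpha_j+\beta_j=\phi-a\kappa\alpha_j\ge\kappa\phi$, we have

$$\sum_j\frac{z_j^2}{\kappa+z_j^2}=\sum_j\frac{\beta_j}{\kappa\alpha_j+\beta_j}\le\sum_j\frac{\beta_j}{\phi}\Big(1+\frac{a\alpha_j}{\phi}\Big)=1-\frac{\Lambda\phi-a\mu}{\phi^2}\le1 .$$

By Cauchy–Schwarz, $(\sum z_jv_j)^2\le\sum(\kappa+z_j^2)v_j^2$ for every $v$. This says that $v^TWv\le\kappa\|v\|^2$ on the block. The entries of $W$ are nonnegative, so its largest eigenvalue is its norm. □

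Call a matrix *local* if each of its rows is supported on pairs belonging to a single node. For such a matrix $A$, let $\nu_A$ be the vector of its squared column norms. The next lemma is the only step in the proof of claim 3 that uses the girth.

**Girth lemma:** If $A_1,A_2$ are local and $p(t)=\sum_{k<2\ell}p_kt^k$, then

$$\|A_1\,p(B)J\,A_2^T\|_F^2\le\|\nu_{A_1}\|\,\|\nu_{A_2}\|\sum_kp_k^2\kappa^k .$$

*Proof:* An entry of $B^kJ$ is a sum over non-backtracking walks with $k+1$ edges. Since $4\ell<g$, two nodes are joined by at most one non-backtracking walk with at most $2\ell$ edges. So each entry of $A_1p(B)JA_2^T$ consists of at most one product. The sum of the squared entries is

$$\sum_kp_k^2\ \nu_{A_1}^T(|J|W)^k|J|\,\nu_{A_2}.$$

Here $|J|$ is a permutation matrix, and the decay lemma applies. □

Applied directly to $B$, this would give a bound proportional to the number of edges. The following factorization replaces edges by nodes.

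**Factorization lemma:** $M=L^TR$, with $L,R$ local and $\|\nu_L\|^2=\|\nu_R\|^2\le10n$. Also, $\|\nu_U\|^2\le2a\tau+n\epsilon$.

*Proof:* Work at one node, and label its neighbors so that $\beta_1$ is largest. Let $e_j$ be the coordinate vectors and $v=\sum_{j>1}\sqrt{z_j}\,e_j$. The block of $M$ is

$$e_1(\sqrt{z_1}\,v)^T+(\sqrt{z_1}\,v)e_1^T+vv^T+\sum_{j>1}(-\sqrt{z_j}\,e_j)(\sqrt{z_j}\,e_j)^T .$$

Take the left vectors as rows of $L$ and the right vectors as rows of $R$. In both matrices, column 1 has squared norm $1$, and column $j>1$ has squared norm $(z_1+2)z_j$.

Since $\alpha_j\ge\alpha_1\ge\sum_{k>1}\beta_k$, we have $\sum_{j>1}z_j^2\le1$. Also $z_1^2\sum_{j>1}z_j^2=\|We_1\|^2\le1$. So the node contributes at most $1+3^2=10$.

For $U$, note that for every $j$,

$$\mu=\beta_j\alpha_j+\sum_{k\ne j}\beta_k\alpha_k\le2\phi\alpha_j.$$

Eq. 13 then gives $\Lambda/\alpha_j\le2a+\epsilon/(\phi\alpha_j)$. Using $\Lambda\le\alpha_j$, the node contributes $\Lambda^2\sum_j\beta_j/\alpha_j\le2a\Lambda\phi+\epsilon$ to $\|\nu_U\|^2$. □

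### 3.3 Counting the directions

Define the polynomials

$$q_1(t)=\frac1\ell\sum_{k=\ell}^{2\ell-1}t^k,\qquad q(t)=t\,q_1(t),\qquad p(t)=\frac{1-q(t)}{1-t}.$$

The polynomial $p$ has degree $2\ell-1$ and coefficients in $[0,1]$. Put

$$\begin{aligned}T&=\Lambda+Up(B)JU^T,& X&=Uq_1(B)JL^T,\\ Y&=Rp(B)JU^T,& Z&=Rq_1(B)JL^T .\end{aligned}$$

Eq. 15 gives $\xi=p(B)JU^Td+q(B)\xi$, and $q(B)=q_1(B)JL^TR$. With $w=R\xi$ we obtain

$$h=Td+Xw,\qquad w=Yd+Zw.\tag{16}$$

Each nonzero entry of $T$ comes from a single walk. It equals $\sqrt{\Lambda_i\Lambda_j}$, times the product of the $\hat r$'s along that walk, times a coefficient in $[0,1]$. This gives the first of the following bounds. The other two follow from the girth and factorization lemmas:

$$\|T\|_F^2\le\tau,\qquad \|Z\|_F^2\le\frac{10n\kappa^\ell}{\ell},\qquad \|X\|_F^2\|Y\|_F^2\le20n(2a\tau+n\epsilon)\kappa^\ell.\tag{17}$$

Let $A=\Lambda^{-1/2}\hat H\Lambda^{-1/2}$, so that $d=Ah$. By Eq. 10, $K$ is the number of eigenvalues of $A$ that are at most $1$. Write $K=K_0+K_1$, where $K_0$ counts those that are at most $0$ and $K_1$ counts those in $(0,1]$. This is the Birman–Schwinger way of counting.

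*The bound on $K_0$.* We use the known link between negative directions of a Bethe Hessian and real eigenvalues of a non-backtracking matrix [6, 8, 11].

The matrix $H(t\hat r)$ equals $I$ at $t=0$ and has $K_0$ nonpositive eigenvalues at $t=1$. By continuity of its ordered eigenvalues, its nullities for $t\in(0,1]$ add up to at least $K_0$.

Apply Eq. 14 with $t\hat r$ in place of $\hat r$, keeping the same $z_{ij}$. It maps the null space of $H(t\hat r)$ injectively to solutions of $B\xi=t^{-1}\xi$. Since $B=JL^TR$, the matrix $R$ is injective on the span of all these solutions. Moreover $ZR\xi=q(1/t)R\xi$ and $q(1/t)\ge1$. Thus $Z$ has at least $K_0$ eigenvalues that are at least $1$. Schur's inequality gives

$$K_0\le\|Z\|_F^2 .\tag{18}$$

*The bound on $K_1$.* Let $h$ range over the span of the eigenvectors of $A$ with eigenvalues in $(0,1]$. There $d$ and $w$ are linear functions of $h$, and $0<\|d\|\le\|h\|$ whenever $h\ne0$.

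Let $k=\lfloor4\|X\|_F\|Y\|_F\rfloor$. Impose the following linear conditions:

- $d$ is orthogonal to the right singular vectors of $T$ with singular value above $1/2$, and to the top $k$ right singular vectors of $Y$.
- $w$ is orthogonal to the right singular vectors of $Z$ with singular value above $1/2$, and to the top $k$ right singular vectors of $X$.

The $(k+1)$st singular value of a matrix is at most its Frobenius norm divided by $\sqrt{k+1}$. If a nonzero $h$ met all the conditions, Eq. 16 would give $\|w\|\le2\|Yd\|$, and then

$$\|h\|\le\Big(\frac12+\frac{2\|X\|_F\|Y\|_F}{k+1}\Big)\|d\|<\|d\|.$$

This is impossible. So $K_1$ is at most the number of conditions:

$$K_1\le4\|T\|_F^2+4\|Z\|_F^2+8\|X\|_F\|Y\|_F .\tag{19}$$

Combine Eqs. 17–19 and let $\epsilon\to0$. With $\eta=a^3/\theta^2$, the observation lemma gives

$$\frac Kn\le4\eta+\frac{50\kappa^\ell}{\ell}+8\sqrt{40\,\eta\,a\kappa^\ell}\le20\eta+\Big(40a+\frac{50}\ell\Big)\kappa^\ell .$$

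This is Eq. 6.

It remains to deduce Eq. 5. For $g\le4$ it follows from $K\le n$. For $g\ge5$ we have $\ell\ge g/8$, and we take $a=4\log(2+\theta g)/\ell$. If $a>1$, then $K\le n\le na^3/\theta^2$. If $a\le1$, then $\kappa^\ell\le e^{-a\ell/2}\le(\theta g)^{-2}$, and Eq. 6 gives Eq. 5. □

## 4 Extensions

### 4.1 A few short loops or strong edges

**Corollary 1:** Fix $g\ge3$ and $0\le\rho<1$, and define $\theta$ from $\rho$ as before. Suppose some set of $s$ nodes meets every cycle shorter than $g$ and every edge with $|r_{ij}|>\rho$. Then $K$ is at most $s$ plus the right side of Eq. 5.

*Proof:* Deleting those rows and columns of $H$ lowers the count by at most $s$. What remains is the matrix of Eq. 2 for the smaller network, plus a nonnegative diagonal. The proof of claim 3 used $\rho$ only as an upper bound on the correlations. □

### 4.2 Sum-product with binary nodes

Consider $P(x)\propto\exp(\sum_{ij} w_{ij}x_ix_j+\sum_i h_ix_i)$ with $x_i=\pm1$. Sum-product fixed points are stationary points of the Bethe free energy [14].

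**Corollary 2:** Suppose $|w_{ij}|\le w$ and no cycle is shorter than $g$. For any fields $h_i$, the Hessian of the Bethe free energy at any fixed point has at most

$$c_0\,n\cosh^2(2w)\,\frac{\log^3(2+g)}{g^3}$$

nonpositive eigenvalues.

*Proof:* We use the reduction of [11]. Take the node means and the edge moments $E[x_ix_j]$ as coordinates. The Hessian of the negative entropy of $b_{ij}$ is the inverse covariance of $(x_i,x_j,x_ix_j)$. Eliminating the edge moment, whose pivot is positive, leaves the inverse covariance of $(x_i,x_j)$. After we include the node terms and scale to unit variances, the remaining matrix is $H(r)$, with $r_{ij}$ the correlation under $b_{ij}$.

Now $r_{ij}^2$ is the product of two regression slopes. Each has the form $\frac12[\tanh(u+w_{ij})-\tanh(u-w_{ij})]$, which is at most $\tanh w$ in absolute value. Hence $\theta\ge1/\cosh 2w$, and Eq. 5 applies. □

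## 5 Discussion

The unwrapped tree does not make a max-product fixed point a local maximum, but it restricts the failure in two ways:

- Each principal uphill direction is spread over at least $g-1$ nodes, in the sense of Eq. 4.
- The fraction of flat or uphill directions can be of order $1/g$ when correlations persist around a loop. When they are bounded away from $\pm1$, it is $O(\log^3g/g^3)$.

For a regular tree, the exponent three comes from the square-root edge of its spectral density. Irregular trees have no such edge uniformly. A star with $\Delta$ leaves and correlations $1/2$ already has an eigenvalue below $4/\Delta$, which is a fraction $1/(\Delta+1)$ of its spectrum. In the proof above, Eq. 13 adapts the observations to the network, and the tripod lemma takes the place of the square-root law.

Three matters remain open. We do not know whether the logarithm in Eq. 5 can be removed. Our examples match the bound only when $\theta$ is of order $1/g$, so we have not shown that the exponent three is optimal for fixed $\theta$. Finally, the proofs treat scalar nodes only; vector-valued nodes would need matrix versions of the tripod and decay lemmas.
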